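# Hidden convexity in one-dimensional Mean Field Games with negative coordination, and the spectral gap of the trapped Lieb–Liniger gas

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quadratic Mean Field Games on the line with a convex increasing local congestion cost, a convex terminal cost, and a trap of bounded curvature at least $\omega^2>0$. We prove that the initial and final conditions are forgotten in Wasserstein distance at the optimal rate $\omega$, with constants independent of the noise, the interaction and the horizon. When the congestion cost is linear, which is the nonlinear Schrödinger case, we prove a comparison principle for the forward-backward system and obtain the optimal contraction factor in every distance $W_p$. The underlying convexity persists in the cooperative problem with finitely many players. It implies that the bosonic Lieb–Liniger gas in a trap of curvature at least $\omega^2$ has spectral gap at least $\hbar\omega$, for every particle number and every coupling of either sign.

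## 1 Introduction

A Mean Field Game [2] couples a density of agents, evolving forward in time, to a value function, evolving backward. Bonnemain, Gobron and Ullmo [1] describe a trapped, strongly repulsive crowd by treating the two ends of the game separately, each being matched to the ergodic state. They linearize the noiseless equations and find that, in a harmonic trap, this state is approached at the trap frequency. Their picture requires the decoupling to hold for a crowd that starts far from equilibrium, and to survive as the noise vanishes or the repulsion grows.

The available theory does not give this. Exponential estimates for local couplings on the torus [3, 4] have constants that depend on the noise and on bounds for the solution. Estimates based on displacement monotonicity [5, 6] require convexity along every coupling of two distributions. The congestion energy $\int m^2$ lacks this property, since the midpoint of $X$ and $-X$ is a Dirac mass. Displacement convexity and comparison principles are known for local couplings without noise [7, 8, 9]. With noise, however, the equation for the particle trajectories is of fourth order in space.

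We show that in one dimension the congestion compensates the loss of convexity caused by the noise. For the model of [1] with $\omega^2\le V''\le\Omega^2$ and convex terminal costs $c,\tilde c$, any two solutions satisfy
$$
W_p(m_t,\tilde m_t)\le \frac{\cosh\omega(T-t)}{\cosh\omega T}\,W_p(m_0,\tilde m_0)+\frac{\sinh\omega t}{\omega\cosh\omega T}\,\|c'-\tilde c'\|_\infty ,\qquad 1\le p\le\infty. \tag{1}
$$
Neither the noise nor the interaction appears, and equality is attained for all their values. For $p=2$ the same rate holds for every convex increasing coupling (Theorem 1).

For the linear coupling, we also show that a crowd starting to the left of another stays to its left (Theorem 2). Order properties of this kind are known for games with strategic complementarities [11], whereas here the agents avoid each other. Guéant's monotone scheme [10] uses a different order, on the two Schrödinger factors of the density.

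We then use the Schrödinger correspondence in the opposite direction. The cooperative $N$-player problem is the imaginary-time Lieb–Liniger gas [12] in a trap. We prove that its gap is at least $\hbar\omega$ whenever $V''\ge\omega^2>0$ (Theorem 3). Without interaction this follows from Brascamp and Lieb [13], and excitation spectra of trapped bosons are known in mean-field limits [14]. We know of no earlier bound uniform in both $N$ and the coupling. The contact interaction is a Robin boundary condition, and Robin ground states on convex domains need not be log-concave [15].

Section 2 introduces two representations of the game. Section 3 treats the ergodic state, Section 4 the time-dependent problem, and Section 5 finitely many players. Existence of solutions is proved in the Appendix.

## 2 Quadratic Mean Field Games on the line

### 2.1 Equations and assumptions

In the notation of [1], set $\mu=1$, $\epsilon=\sigma^2/2>0$ and $V=-U_0$. The system is
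$$
\begin{cases}
-u_t-\epsilon u_{xx}+\tfrac12u_x^2=V(x)+f(m), & u(T)=c,\\
m_t=\epsilon m_{xx}+(mu_x)_x, & m(0)=m_0.
\end{cases}\tag{2}
$$
The model of [1] is $f(m)=|g|m$. In Sections 2–4 we assume:

* **(H1)** $V$ and $c$ are smooth, $0\le\omega^2\le V''\le\Omega^2$, and $c''$ is nonnegative and bounded.
* **(H2)** $f\in C^1[0,\infty)\cap C^\infty(0,\infty)$ is convex and nondecreasing, with $f(0)=0$.

Some statements also use a growth condition, which holds for $f=|g|m^\theta$ with $1\le\theta\le2$:

* **(H3)** $mf'(m)\le 2f(m)$.

Let $\mathcal P_2$ be the space of probability measures with finite second moment, with the distance $W_2$. Inside a distance or a norm, $m_t$ means $m(t,\cdot)$. A *solution* is a pair $(u,m)$, smooth on $(0,T)\times\mathbb R$ and satisfying (2), such that:

* $m>0$, and $u,u_x,u_{xx},m$ are continuous on $(0,T]\times\mathbb R$;
* $u_{xx},m,m_x$ are bounded on $[\tau,T]\times\mathbb R$ for every $\tau>0$;
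* $m\in C([0,T];\mathcal P_2)$ and $\int_0^T\|m_t\|_\infty dt<\infty$.

For linear $f$, a solution exists for every $m_0\in\mathcal P_2$, including Dirac masses. For general $f$, one exists if $m_0\in\mathcal P_2$ has a continuous density vanishing at infinity (see the Appendix).

We use the functions
$$
\ell(t)=\frac{\cosh\omega(T-t)}{\cosh\omega T},\qquad r(t)=\frac{\sinh\omega t}{\omega\cosh\omega T},\qquad k(t)=-\frac{\ell'}{\ell}=\omega\tanh\omega(T-t),
$$
with $r(t)=t$ if $\omega=0$. They satisfy $k^2-k'=\omega^2$ and $(r/\ell)'=\ell(T)/\ell^2$.

We also use moving translates. If $(u,m)$ is a solution and $y(t)$ is smooth, then
$$
u^y=u(t,x-y)-y'x,\qquad m^y=m(t,x-y) \tag{3}
$$
is a solution for a potential with derivative $V'(x-y)+y''$. Its terminal cost has derivative $c'(x-y(T))-y'(T)$.

### 2.2 A second density

The value function need not be convex, since it is large where the crowd is dense. Its concavity is nevertheless controlled pointwise by the congestion. Define
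$$
n=u_{xx}+\frac{f(m)}{2\epsilon}.
$$
For linear $f$ and $V=0$, this quantity is familiar in soliton theory. It is proportional to the next density in the Toda chain attached to the nonlinear Schrödinger equation [16]. We will not use integrability.

**Lemma 1.** *Every solution satisfies $n\ge0$. Under (H3), it satisfies $n\ge k(t)$. The same holds if $V$ depends smoothly on time.*

*Proof.* Put $h=u_{xx}$ and $\phi=f/(2\epsilon)$. From (2),
$$
\begin{aligned}
-h_t&=\epsilon h_{xx}-u_xh_x-h^2+V''+2\epsilon\,\phi(m)_{xx},\\
-\phi(m)_t&=-\epsilon\,\phi(m)_{xx}+\epsilon\phi''m_x^2-u_x\phi(m)_x-m\phi'h.
\end{aligned}
$$
Let $\zeta=m\phi'-\phi$, which is nonnegative by convexity. Then $h(h+m\phi')=(n-\phi)(n+\zeta)$. Adding the two equations gives
$$
-n_t-\epsilon n_{xx}+u_xn_x+(n+\zeta-\phi)\,n=V''+\epsilon\phi''m_x^2+\phi\zeta\ \ge\ \omega^2 .
$$
On $[\tau,T]$, both $n$ and the zeroth-order coefficient are bounded, and the drift grows at most linearly. Since $n(T)\ge0$, the maximum principle gives $n\ge0$.

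Under (H3) we have $\zeta\le\phi$, and hence $-n_t-\epsilon n_{xx}+u_xn_x+n^2\ge\omega^2$. The function $k$ satisfies this with equality, and $k(T)=0$. Therefore $n\ge k$. ∎

### 2.3 Lagrangian representation

Let $F(t,x)=\int_{-\infty}^xm$, and let $X(t,a)$, $0<a<1$, be its inverse. Put $p=u_x(t,X)$, and regard $m,h,n$ as functions of the rank $a$ by evaluating them at $X$. Then $X_a=1/m$ and $p_a=h/m$. From $F_t=\epsilon m_x+mu_x$ and the $x$-derivative of the first equation of (2), we obtain
$$
X_t=-p-\epsilon m_a,\qquad p_t=-V'(X)-R_a, \tag{4}
$$
where
$$
R=\epsilon mh+\Pi(m),\qquad \Pi(m)=\int_0^m sf'(s)\,ds.
$$

Take two solutions with the same $V,f,\sigma,T$, and compare agents of equal rank. With norms and products in $L^2(0,1)$, set
$$
\xi=X-\tilde X,\quad \eta=p-\tilde p,\quad D=\|\xi\|=W_2(m_t,\tilde m_t),\quad Q=\langle\xi,\eta\rangle,\quad j=\frac{(m-\tilde m)^2}{m\tilde m}.
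$$

**Lemma 2.** *The functions $D^2$ and $Q$ are absolutely continuous on every $[\tau,T]$, and*
$$
\tfrac12(D^2)'=-Q-\epsilon\int_0^1 j\,da, \tag{5}
$$
$$
Q'\le-\|\eta\|^2-\omega^2D^2-\epsilon\int_0^1(n+\tilde n)\,j\,da. \tag{6}
$$
*Each solution also satisfies $\frac d{dt}\int X=-\int p$ and $\frac d{dt}\int p=-\int V'(X)$.*

*Proof.* We integrate by parts in (4), and justify this at the end. Since $(m-\tilde m)\xi_a=-j$, we get (5). Similarly,
$$
Q'=-\|\eta\|^2-\langle\xi,V'(X)-V'(\tilde X)\rangle+\int\big[\epsilon(m-\tilde m)\eta_a+(R-\tilde R)\xi_a\big].
$$
The terms containing $h$ and $\tilde h$ combine as
$$
(m-\tilde m)\Big(\frac hm-\frac{\tilde h}{\tilde m}\Big)+(mh-\tilde m\tilde h)\Big(\frac1m-\frac1{\tilde m}\Big)=-(h+\tilde h)\,j.
$$
The last integrand in $Q'$ is therefore
$$
-\Big[\epsilon(h+\tilde h)+\frac{\Pi(m)-\Pi(\tilde m)}{m-\tilde m}\Big]\,j. \tag{7}
$$
Suppose $m>\tilde m$. Chebyshev's integral inequality for the nondecreasing functions $s$ and $f'(s)$ gives the first inequality in
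$$
\Pi(m)-\Pi(\tilde m)\ge\frac{m+\tilde m}2\big(f(m)-f(\tilde m)\big)\ge\frac{m-\tilde m}2\big(f(m)+f(\tilde m)\big).
$$
The second is equivalent to $\tilde mf(m)\ge mf(\tilde m)$, which holds by convexity. The case $m<\tilde m$ is symmetric. So the bracket in (7) is at least $\epsilon(n+\tilde n)$, and (6) follows.

To justify the integrations, insert a piecewise linear cutoff which equals $1$ on $[2\delta,1-2\delta]$ and vanishes outside $[\delta,1-\delta]$. For $t\ge\tau$,
$$
m^2\le2\|m_x\|_\infty\min(a,1-a),\qquad |R|\le Cm,
$$
and likewise for the second solution. The terms containing the derivative of the cutoff are thus bounded by a constant times the $L^2$ norm of $|\xi|+|\eta|$ on $\{\min(a,1-a)\le2\delta\}$. They tend to zero, boundedly in time.

Monotone convergence now gives (5) in integrated form, and shows that $j$ is integrable on $[\tau,T]\times(0,1)$. The bracket in (7) is bounded, so the identity for $Q$ also passes to the limit. The last two identities follow from (4) with the same cutoff. ∎

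## 3 Static problem: the ergodic state

Let $\omega>0$. Let $\Psi_{\rm er}>0$ be the normalized Gross–Pitaevskii ground state,
$$
-2\epsilon^2\Psi_{\rm er}''+\big(V+f(\Psi_{\rm er}^2)\big)\Psi_{\rm er}=\lambda\Psi_{\rm er}.
$$
It is obtained by minimizing the energy. It decays faster than any exponential, together with its first two derivatives. Set $m_{\rm er}=\Psi_{\rm er}^2$ and $u_{\rm er}=-2\epsilon\log\Psi_{\rm er}$.

For linear $f$, log-concavity of $\Psi_{\rm er}$ is known [18]. We need a little more.

**Lemma 3.** *The function $u_{\rm er}''$ is nonnegative and bounded, and $\int (u_{\rm er}')^2m_{\rm er}\le\epsilon\Omega$. In particular, $(u_{\rm er}-\lambda t,m_{\rm er})$ is a solution whose terminal cost satisfies (H1).*

*Proof.* Write $m=m_{\rm er}$, $b=u_{\rm er}'$, $h=b'$ and $\mathcal V=V+f(m)-\lambda$. Then $\epsilon m'=-bm$ and $\epsilon h=b^2/2-\mathcal V$, so $(\epsilon mh)'=-m\mathcal V'$. Since $mh$ vanishes at $\pm\infty$,
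$$
\epsilon mh=\int_x^\infty m\mathcal V',\qquad \epsilon mh+\Pi(m)=\int_x^\infty mV'\ge0. \tag{8}
$$
The last inequality holds because $V'$ is increasing and $\int_{\mathbb R}mV'=0$.

For large $x$ we have $\mathcal V'>0$, so $h>0$ and $b^2\ge2\mathcal V$. As $m$ decays, $b$ is positive there. Since $\mathcal V$ grows quadratically and $\mathcal V'$ at most linearly, $\mathcal V'\le Cb$. Then (8) gives $h\le C$. The same argument applies near $-\infty$.

Next,
$$
\epsilon h''-bh'=h^2-V''-f(m)'',\qquad f(m)''\ge f'(m)m''\ge-\frac{mf'(m)}\epsilon\,h. \tag{9}
$$
At a negative minimum of $h$, this would give $0\le h(h+mf'/\epsilon)-\omega^2$. But $\Pi\le m^2f'$, so (8) gives $h+mf'/\epsilon\ge0$, a contradiction. Thus $h\ge0$.

Finally, multiply the equation in (9) by $m$ and integrate. Its left side becomes $(\epsilon mh')'$, and hence
$$
\int h^2m=\int V''m-\int f'(m)(m')^2\le\Omega^2.
$$
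Therefore $\int b^2m=\epsilon\int hm\le\epsilon\Omega$. ∎

## 4 Time-dependent problem: decoupling the two ends of the game

### 4.1 The optimal rate

**Theorem 1.** *Assume (H1) and (H2). Consider two solutions with the same $V,f,\sigma,T$, and put $K=\|c'-\tilde c'\|_{L^2(\tilde m_T)}$.*

*(a) If (H3) holds, or if $\omega=0$, then for $0\le t\le T$,*
$$
W_2(m_t,\tilde m_t)\le\ell(t)\,W_2(m_0,\tilde m_0)+r(t)\,K. \tag{10}
$$

*(b) If $\omega>0$, then without (H3),*
$$
W_2(m_t,\tilde m_t)\le12\,e^{-\omega t}\,W_2(m_0,\tilde m_0)+\frac2\omega\,e^{-\omega(T-t)}K. \tag{11}
$$

In particular, the data determine $m$ uniquely. To see that (10) is optimal for every $f$ and $\sigma$, take $V=\omega^2x^2/2$ and $c=0$. The translate (3) with $y=y_0\ell+Kr$ and $y_0\ge0$ then solves the game with the same potential, up to a function of time, and gives equality.

*Proof of (a).* By convexity of $c$,
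$$
Q(T)\ge\langle\xi,(c'-\tilde c')(\tilde X)\rangle\ge-KD(T). \tag{12}
$$
Set $Z=Q-kD^2=\langle\xi,\eta-k\xi\rangle$. Lemma 1 gives $n+\tilde n\ge2k$. So (5), (6) and $k^2-k'=\omega^2$ yield
$$
Z'\le-\|\eta-k\xi\|^2.
$$
Suppose $Z(t_0)<0$. Then $Z<0$, and hence $D>0$, on $[t_0,T]$. On this interval $z=Z/D$ is negative, $Z'\le-z^2$, and $D'\le-z-kD$. It follows that
$$
z'=\frac{Z'-zD'}D\le kz.
$$
Thus $\ell z$ is nonincreasing, and (12) gives $z(t_0)\ge-K\ell(T)/\ell(t_0)$.

Consequently $Z\ge-K\ell(T)D/\ell$ at all times. By (5),
$$
\tfrac12(D^2)'\le-kD^2+K\ell(T)D/\ell .
$$
This gives $(D/\ell)'\le K\ell(T)/\ell^2=K(r/\ell)'$ wherever $D>0$. Integration proves (10). ∎

For (b) we use an elementary lemma, which will serve again in Section 5. Write $Q_\pm=\max(\pm Q,0)$.

**Lemma 4.** *Let $\omega>0$, and let $w\ge0$ satisfy $\limsup_{s\downarrow0}w(s)\le w(0)$. Suppose that for $0<s<t\le T$,*
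$$
w(t)+2\int_s^tQ\le w(s),\qquad Q(t)+\int_s^t\max(\omega^2w,\,2\omega|Q|)\le Q(s).
$$
*Then $w(t)\le e^{4-2\omega t}w(0)+\frac2\omega e^{-2\omega(T-t)}Q_-(T)$.*

*Proof.* The second hypothesis shows that $Q$ is nonincreasing and that, for $s<t$,
$$
Q_+(t)\le e^{-2\omega(t-s)}Q_+(s),\qquad Q_-(s)\le e^{-2\omega(t-s)}Q_-(t).
$$
Inserting these bounds in the first hypothesis gives
$$
Q_+(t)\le\frac{\omega\,w(0)}{e^{2\omega t}-1},\qquad w(t)\le w(s)+\frac{Q_-(t)}\omega.
$$
For $t\le2/\omega$, let $s\downarrow0$. For $t>2/\omega$, average over $s\in[t-1/\omega,t]$ and use
$$
\omega^2\int_{t-1/\omega}^tw\le Q_+(t-1/\omega)+Q_-(t).
$$
This gives $w(t)\le w(0)/(e^{2\omega t-2}-1)+2Q_-(t)/\omega$. The claim follows in both cases. ∎

*Proof of (b).* We have $n,\tilde n\ge0$ and $\|\eta\|^2+\omega^2D^2\ge2\omega|Q|$. So Lemma 4 applies to $w=D^2$, and with (12) it gives
$$
D(t)^2\le e^{4-2\omega t}D(0)^2+e^{-2\omega(T-t)}\,\frac{2KD(T)}\omega.
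$$
Put $d_0=e^{2-\omega T}D(0)$. Taking $t=T$ gives $D(T)\le d_0+2K/\omega$, and hence $2KD(T)/\omega\le(d_0/2+2K/\omega)^2$. Take square roots and use $\frac32e^2<12$. ∎

### 4.2 Convergence to the ergodic state

By Lemma 3, the second solution can be the ergodic one.

**Corollary.** *Assume (H1) and (H2), with $\omega>0$. Then (11), and under (H3) also (10), hold with $\tilde m_t=m_{\rm er}$ and*
$$
K=\|c'\|_{L^2(m_{\rm er})}+\sigma\sqrt{\Omega/2}.
$$

For the harmonic game of [1] with flat terminal cost, this reads
$$
W_2(m_t,m_{\rm er})\le\frac{\cosh\omega(T-t)}{\cosh\omega T}\,W_2(m_0,m_{\rm er})+\frac{\sigma}{\sqrt{2\omega}}\,\frac{\sinh\omega t}{\cosh\omega T}.
$$
It holds for all $g\le0$, $\sigma>0$, $T>0$ and $m_0\in\mathcal P_2$. The last term bounds the effect of exchanging the ergodic terminal cost for a flat one, as is done in [1].

### 4.3 A comparison principle

Now let $f(m)=|g|m$ with $g\ne0$. Put $\alpha=|g|/\sigma^2$ and $G=u_x+\alpha F$, so that $F_x=m$ and $G_x=n$. The system becomes a pair of Burgers equations:
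$$
F_t=\epsilon F_{xx}+(G-\alpha F)F_x,\qquad -G_t=\epsilon G_{xx}-(G-\alpha F)G_x+V'. \tag{13}
$$
The first right-hand side increases with $G$. By Lemma 1, the second increases with $F$. In these variables the system is therefore cooperative.

Write $m\preceq\tilde m$ if $F\ge\tilde F$, or equivalently if $X\le\tilde X$.

**Theorem 2.** *Let $f(m)=|g|m$. Consider two solutions with the same $g,\sigma,T$, whose data satisfy (H1).*

*(a) If $m_0\preceq\tilde m_0$, $V'\ge\tilde V'$ and $c'\ge\tilde c'$, then $m_t\preceq\tilde m_t$ and $G\ge\tilde G$ on $(0,T]$. Here the potentials may depend smoothly on time.*

*(b) If $V=\tilde V$, then (1) holds for every $p\in[1,\infty]$.*

*Proof of (a).* Set $A=\alpha(\tilde F-F)$ and $B=\tilde G-G$. Let $\hat b,\hat m,\hat n$ be the averages of $u_x,m,n$ over the two solutions, so that $\hat b_x=\hat n-\alpha\hat m$. Subtracting the equations (13) gives
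$$
\begin{aligned}
A_t&=\epsilon A_{xx}+(\hat bA)_x-\hat nA+\alpha\hat mB,\\
-B_t&\le\epsilon B_{xx}-(\hat bB)_x-\alpha\hat mB+\hat nA,
\end{aligned}\tag{14}
$$
with $A(0)\le0$ and $B(T)\le A(T)$. The exchange terms in the two lines are opposite.

We first check integrability. Since $W_1$ is the $L^1$ distance between distribution functions, $A\in C([0,T];L^1)$. The second line of (14) can be written as
$$
-B_t\le\epsilon B_{xx}-\hat bB_x-\hat nB+\hat nA,
$$
and $B$ grows at most linearly. If $Y$ is the diffusion with drift $-\hat b$, the Feynman–Kac formula gives
$$
B(t,x)\le\mathbb E_{t,x}\Big[A_+(T,Y_T)+\int_t^T(\hat nA_+)(s,Y_s)\,ds\Big].
$$
On $[\tau,T]$, the transition operators of $Y$ are bounded on $L^1$, because $\hat b_x$ is bounded. Hence $B_+$ is bounded in $L^1$ there.

As $\hat m,\hat n\ge0$, Kato's inequality shows that $(A_+,B_+)$ is a subsolution of (14). We integrate in $x$. The errors from a spatial cutoff vanish, since $\hat b$ grows at most linearly. With $I=\int(\alpha\hat mB_+-\hat nA_+)\,dx$, we get for $0<s<t\le T$
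$$
\|A_+(t)\|_1-\|A_+(s)\|_1\le\int_s^tI,\qquad \|B_+(s)\|_1-\|B_+(t)\|_1\le-\int_s^tI.
$$
Add these at $t=T$ and use $B_+(T)\le A_+(T)$. This gives $\|B_+(s)\|_1\le\|A_+(s)\|_1$ for every $s>0$. Therefore
$$
\|A_+(t)\|_1\le\|A_+(s)\|_1+\alpha\int_s^t\|\hat m\|_\infty\|A_+\|_1.
$$
Let $s\downarrow0$. Gronwall's lemma gives $A_+=0$, and then $B_+=0$. ∎

*Proof of (b).* First take $c=\tilde c$. Let $S_t$ map the initial quantile function to the quantile function at time $t$. It is defined on all nondecreasing functions in $L^2(0,1)$, and by (a) it preserves order. We establish two further properties.

For $\theta\ge0$, take $y=\theta\ell$ in (3). Then $V'(x-y)+y''\le V'(x)$ and $c'(x-y(T))\le c'(x)$. So (a) gives
$$
S_t(X+\theta)\le S_tX+\theta\ell(t). \tag{15}
$$

Next let $X\ge Y$, and put $d(t)=\int(S_tX-S_tY)$. By Lemma 2 and the ordering, $d''\ge\omega^2d$ and $d'(T)\le0$. Thus $\ell d'-\ell'd$ is nondecreasing, and it is nonpositive at $T$. So $d/\ell$ is nonincreasing:
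$$
\int(S_tX-S_tY)\le\ell(t)\int(X-Y). \tag{16}
$$

We now use the interpolation argument for order-preserving maps [19]. For arbitrary $X,Y$ and $\theta\ge0$, (15) and (16) give
$$
\int(S_tX-S_tY-\theta\ell)_+\le\int\Big[S_t\big(X\vee(Y+\theta)\big)-S_t(Y+\theta)\Big]\le\ell\int(X-Y-\theta)_+ .
$$
For $1<p<\infty$, integrate against $p(p-1)\theta^{p-2}d\theta$. Then exchange $X$ and $Y$, and add. The result is $\|S_tX-S_tY\|_p\le\ell\|X-Y\|_p$. The cases $p=1,\infty$ follow by taking limits.

Finally, consider equal initial data and $K=\|c'-\tilde c'\|_\infty<\infty$. Comparing each solution with the translate of the other by $y=Kr$ gives $W_\infty(m_t,\tilde m_t)\le Kr(t)$. The triangle inequality completes the proof. ∎

Theorem 2 includes $V=0$. In the expansion phase studied in [1], a crowd initially supported in $[-L,L]$ therefore stays within $W_\infty$ distance $L$ of the crowd issued from a Dirac mass. This holds for the whole game, through both the Gaussian and the parabolic regimes.

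## 5 Finitely many players

### 5.1 Schrödinger representation

Suppose that $N\ge2$ players jointly minimize
$$
\mathbb E\Big[\int_0^T\Big(\tfrac12|\mathbf a_t|^2+\mathbf V(\mathbf X_t)+\kappa\sum_{i<j}\delta(X^i_t-X^j_t)\Big)dt+\sum_ic(X^i_T)\Big],
$$
where $d\mathbf X=\mathbf a\,dt+\sigma\,d\mathbf W$ and $\mathbf V(x)=\sum_iV(x_i)$. The choice $\kappa=|g|/N$ corresponds formally to the game of [1], but we allow any real $\kappa$.

Put $\hbar=\sigma^2$. By the Cole–Hopf transform, the value function $U$ satisfies $e^{-U(t)/\hbar}=e^{-(T-t)H/\hbar}e^{-U(T)/\hbar}$, where
$$
H=-\frac{\hbar^2}2\Delta+\mathbf V+\kappa\sum_{i<j}\delta(x_i-x_j).
$$
This operator is defined by its quadratic form on symmetric functions in $L^2(\mathbb R^N)$. For confining $V$, it has discrete spectrum $E_0<E_1\le\dots$ and a positive normalized ground state $\Psi$.

Let $\mathcal C=\{x_1\le\dots\le x_N\}$ and $\mathbf n_i=e_{i+1}-e_i$. Define
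$$
J(x)=\frac\kappa{2\hbar}\sum_{i<j}|x_i-x_j|.
$$
On $\mathcal C$ this function is linear: $J=\beta\cdot x$, with $\beta\cdot\mathbf n_i=\kappa/\hbar$. The passage from $U$ to $U+J$ is the analogue of the passage from $u_x$ to $G$. It is also the known transformation between the delta Bose gas and rank-based diffusions [17].

**Theorem 3.** *Let $V$ be smooth with $V''\ge\omega^2>0$. No upper bound on $V''$ is required. Let $N\ge2$, $\hbar>0$ and $\kappa\in\mathbb R$.*

*(a) The function $\mathcal U=-\hbar\log\Psi+J$ is convex on $\mathbb R^N$. If $\kappa\ge0$, then $\mathcal U-\omega|x|^2/2$ is convex too.*

*(b) The spectral gap satisfies*
$$
E_1-E_0\ge\hbar\omega .
$$

*(c) If $\kappa\ge0$ and $c$ is convex, then $U(t,x)-k(t)|x|^2/2$ is convex on $\mathcal C$ for every $t\le T$.*

For $V=\omega^2x^2/2$, the centre-of-mass excitation $\Psi\sum_ix_i$ has energy $E_0+\hbar\omega$ [24]. So (b) is optimal for every $N$ and $\kappa$.

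Part (c) is the counterpart of Lemma 1. The ordered optimal positions form a diffusion with drift $-\nabla U$, reflected in $\mathcal C$. Two copies driven by the same noise therefore satisfy $|\mathbf X_t-\mathbf X'_t|\le\ell(t)|\mathbf X_0-\mathbf X'_0|$. This is the contraction (10) for the empirical measures, path by path.

For $\kappa\ge0$, part (a) and the Bakry–Émery criterion [23] on the convex set $\mathcal C$ also give, for symmetric $\varphi$,
$$
\operatorname{Ent}_{\Psi^2}(\varphi^2)\le\frac\hbar\omega\int|\nabla\varphi|^2\Psi^2 .
$$

### 5.2 Convexity of the reflected dynamics

Let $w$ be a continuous path starting in $\mathcal C$. Its normal reflection is the path
$$
\Lambda w=w+\sum_{i=1}^{N-1}L_i\mathbf n_i\in\mathcal C,
$$
where $L_i$ starts at zero, is nondecreasing, and increases only on the face $x_i=x_{i+1}$.

**Lemma 5.** *The map $\Lambda$ is Lipschitz in the uniform norm. If $\Theta:\mathbb R^N\to\mathbb R$ is symmetric and convex, then $w\mapsto\Theta((\Lambda w)_s)$ is convex for every $s$.*

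*Proof.* We use the construction of Harrison and Reiman [20]. Set $L_0=L_N=0$. The $i$-th gap of $\Lambda w$ is $w_{i+1}-w_i+2L_i-L_{i-1}-L_{i+1}$. By Skorokhod's one-dimensional formula,
$$
L_i(s)=\tfrac12\max_{s'\le s}\big[L_{i-1}+L_{i+1}-w_{i+1}+w_i\big]_+(s').
$$
This is a contraction of ratio $\cos(\pi/N)$ for the norm $\max_i\|L_i\|_\infty/\sin(\pi i/N)$, which gives the Lipschitz property. Starting from $L=0$, every iterate is convex in $w$. Hence so is $L_i(s)$.

Now $\sum_{j>i}(\Lambda w)_j=\sum_{j>i}w_j+L_i$ is convex in $w$, while the sum of all the coordinates is linear. Thus the ordered vector $\Lambda((1-\theta)w+\theta w')_s$ is majorized by the ordered vector $(1-\theta)(\Lambda w)_s+\theta(\Lambda w')_s$. A symmetric convex function is nondecreasing for majorization. Convexity of $\Theta$ completes the proof. ∎

**Lemma 6.** *Let $q\in C^1[0,T]$ satisfy $q^2-q'\le\omega^2$ and $\kappa q\ge0$. Take any terminal value $U(T)$ for which*
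$$
\Theta=U(T)+J-\tfrac12q(T)|x|^2
$$
*is symmetric and convex on $\mathbb R^N$. Then $U(t)+J-q(t)|x|^2/2$ is convex on $\mathcal C$ for every $t\le T$.*

*Proof.* On $\mathcal C$, the contact interaction is the boundary condition $\mathbf n_i\cdot\nabla\Phi=\kappa\Phi/\hbar^2$. Let $Y$ be the reflection of $x+\sigma(\mathbf W_\cdot-\mathbf W_t)$. The Feynman–Kac formula reads
$$
e^{-U(t,x)/\hbar}=\mathbb E\exp\Big(-\frac1\hbar\Big[\int_t^T\mathbf V(Y_s)\,ds+\frac\kappa\hbar\sum_iL_i(T)+U(T,Y_T)\Big]\Big).
$$
The function $S=\beta\cdot x-q|x|^2/2$ satisfies $\mathbf n_i\cdot\nabla S=\kappa/\hbar$ on the $i$-th face. Itô's formula for $S(s,Y_s)$ therefore eliminates the $L_i$. We then apply Girsanov's theorem, which is legitimate because $\nabla S$ grows linearly. This gives
$$
e^{-(U+S)(t,x)/\hbar}=C(t)\,\mathbb E\exp\Big(-\frac1\hbar\Big[\int_t^T\mathbf V_q(s,Y_s)\,ds+\Theta(Y_T)\Big]\Big). \tag{17}
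$$
Here $Y$ is now the reflected diffusion with drift $\beta-qY$, and
$$
\mathbf V_q=\mathbf V-\tfrac12(q^2-q')|x|^2+qJ.
$$
The assumptions on $q$ make $\mathbf V_q$ symmetric and convex.

Put $\rho(s)=\exp\int_t^sq$. Since $\mathcal C$ is a cone,
$$
Y_s=\frac{\Lambda(x+Z)_s}{\rho(s)},\qquad Z_s=\int_t^s\rho\,(\beta\,ds'+\sigma\,d\mathbf W).
$$
By Lemma 5, the bracket in (17) is a continuous convex function of $(x,Z)$. It is bounded below by $-C(1+|x|+\|Z\|_\infty)$.

Replace the Gaussian process $Z$ by its piecewise linear interpolation. Prékopa's theorem [21] states that marginals of log-concave functions are log-concave. So the resulting expectation is log-concave in $x$, as in [13]. Dominated convergence removes the interpolation. ∎

*Proof of Theorem 3(a) and (c).* For (c), apply Lemma 6 with $q=k$ and $\Theta=\sum_ic(x_i)+J$. Recall that $J$ is linear on $\mathcal C$.

For (a), we first record the regularity of $\mathcal U$. Since $\frac\hbar2\Delta J=\kappa\sum_{i<j}\delta(x_i-x_j)$, the function $e^{-J/\hbar}\Psi$ solves an elliptic equation on $\mathbb R^N$ with locally bounded lower-order coefficients. It is therefore positive and belongs to $W^{2,p}_{\rm loc}$ for every finite $p$. Hence $\mathcal U$ is symmetric and $C^1$, and on $\mathcal C$
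$$
\frac\hbar2\Delta\mathcal U=\frac12|\nabla\mathcal U-\beta|^2-\mathbf V+E_0. \tag{18}
$$
By symmetry, $\Delta\mathcal U$ is continuous on all of $\mathbb R^N$.

Apply Lemma 6 with $q=0$ and $\Theta=|x|^2$. If $\kappa\ge0$, apply it also with $q=\omega$ and $\Theta=0$. In both cases $e^{-U(T)/\hbar}$ is positive and square integrable. As $T\to\infty$, the function $e^{(TE_0-U(0))/\hbar}$ converges in $L^2$ to a positive multiple of $\Psi$. Along a subsequence it converges almost everywhere, and we obtain the two convexity statements on $\mathcal C$. A $C^1$ function which is convex on each ordered sector is convex on $\mathbb R^N$. ∎

### 5.3 The spectral gap

For $\kappa\ge0$, part (b) follows from the uniform convexity in (a). The following argument uses only the convexity of $\mathcal U$, and so covers both signs.

*Proof of Theorem 3(b).* Division by $\Psi$ transforms $(H-E_0)/\hbar$ into the operator of the Dirichlet form $\frac\hbar2\int_{\mathcal C}|\nabla\varphi|^2\Psi^2$. Its semigroup $P_t$ is that of the reflected diffusion
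$$
dX=(\beta-\nabla\mathcal U(X))\,dt+\sigma\,d\mathbf W+\sum_i\mathbf n_i\,dL_i.
$$
The drift and the reflection together are minus the subdifferential of a convex function whose domain has nonempty interior. Such an equation has a unique strong solution [22].

Take two solutions $X,X'$ driven by the same noise and starting at $x,x'$. Put
$$
\xi=X-X',\qquad\eta=\nabla\mathcal U(X)-\nabla\mathcal U(X').
$$
For $0\le\theta\le1$, let $X^\theta=(1-\theta)X+\theta X'\in\mathcal C$. Let $p^\theta$ and $L_i^\theta$ be the same combinations of the two gradients and of the two reflection terms.

Itô's formula applies to $\mathcal U(X^\theta)$ by mollification, because $\nabla\mathcal U$ and $\Delta\mathcal U$ are continuous and the martingale part of $X^\theta$ is $\sigma\mathbf W$. By (18),
$$
\begin{aligned}
d\,\mathcal U(X^\theta)={}&\Big[E_0+\tfrac12|\beta|^2-\tfrac12|p^\theta|^2-\mathbf V(X^\theta)\Big]dt+dM^\theta\\
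&+\tfrac12|\nabla\mathcal U(X^\theta)-p^\theta|^2dt+\sum_i\mathbf n_i\cdot\nabla\mathcal U(X^\theta)\,dL_i^\theta ,
\end{aligned}
$$
where $M^\theta$ is a local martingale. Since $\mathcal U$ is symmetric and convex, $\mathbf n_i\cdot\nabla\mathcal U$ is nonnegative on $\mathcal C$ and zero on the $i$-th face. So the second line is nonnegative, and it vanishes for $\theta=0,1$.

Consider the convexity defect
$$
\mathcal D^\theta=(1-\theta)\,\mathcal U(X)+\theta\,\mathcal U(X')-\mathcal U(X^\theta)\ge0.
$$
Uniform convexity of $\mathbf V$, localization and Fatou's lemma give
$$
\mathbb E\,\mathcal D^\theta_t+\frac{\theta(1-\theta)}2\,\mathbb E\int_0^t\big(|\eta|^2+\omega^2|\xi|^2\big)\le\mathcal D_0^\theta.
$$
As $\theta\downarrow0$, the quotient $(\mathcal D^\theta+\mathcal D^{1-\theta})/\theta$ tends to $\xi\cdot\eta$. Set $Q(t)=\mathbb E[\xi_t\cdot\eta_t]\ge0$. Fatou's lemma and the Markov property yield
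$$
Q(t)+\mathbb E\int_s^t\big(|\eta|^2+\omega^2|\xi|^2\big)\le Q(s),\qquad s<t.
$$
Reflection in a convex set does not increase distances, so $d|\xi|^2\le-2\,\xi\cdot\eta\,dt$. Lemma 4 therefore applies with $w=\mathbb E|\xi|^2$ and $Q_-=0$. It gives
$$
\mathbb E|X_t-X_t'|^2\le e^{4-2\omega t}|x-x'|^2.
$$
Thus $\operatorname{Lip}(P_t\varphi)\le e^{2-\omega t}\operatorname{Lip}(\varphi)$. As $\Psi^2$ has a finite second moment, $\operatorname{Var}_{\Psi^2}(P_t\varphi)\le C_\varphi e^{-2\omega t}$ for every Lipschitz $\varphi$. These functions are dense in $L^2(\mathcal C,\Psi^2)$. By the spectral theorem, $(H-E_0)/\hbar$ has no spectrum in $(0,\omega)$. ∎

## 6 Conclusion

For one-dimensional games with convex data and convex congestion, the two ends of the game decouple at a rate bounded below by the trap frequency, whatever the noise and the repulsion. The reason is the inequality $\sigma^2u_{xx}+f(m)\ge0$. For the linear coupling, this inequality also makes the forward-backward system order preserving. Its finite-$N$ counterpart gives the optimal lower bound on the gap of the trapped Lieb–Liniger gas.

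The proofs rely on the ordering of the line and on the convexity of the data. They do not address higher dimensions, non-convex traps, or non-cooperative equilibria with finitely many players.

## Appendix: Existence of solutions

We treat two cases: (i) $f$ is linear and $m_0\in\mathcal P_2$; (ii) $f$ satisfies (H2) and $m_0\in\mathcal P_2\cap C_0(\mathbb R)$. Constants in this appendix may depend on all the data.

**Linear estimates.** Let $u^0$ be the value function for $f=0$. Its control representation gives $0\le u^0_{xx}\le C$. Let $Y$ be the diffusion with drift $-u^0_x$. Denote by $P_{s,t}$ its transition operators, and by $m^0$ its density when it starts from $m_0$.

Since the drift is Lipschitz, $P_{s,t}$ is bounded on $L^1$ and $L^\infty$, and its kernel is at most $C(t-s)^{-1/2}$. Interior parabolic estimates hold uniformly in $x$, as one sees in frames that follow the flow of the drift.

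**The fixed-point map.** Take $\vartheta=3/4$ in case (i) and $\vartheta=0$ in case (ii). Let $\mathcal X$ be the Banach space of functions $\rho$ such that $t^\vartheta\rho\in C_0([0,T]\times\mathbb R)$. Then $m^0\in\mathcal X$. For $\rho\in\mathcal X$, put $\varphi=f(\rho_+)/(2\epsilon)$ and
$$
\Phi(t,x)=\mathbb E_{t,x}\exp\Big(-\int_t^T\varphi(s,Y_s)\,ds\Big).
$$
Let $\Gamma$ be the density of $Y$ killed at rate $\varphi$ and started from $m_0/\Phi(0)$. Set $\mathcal M\rho=\Phi\Gamma$. This is the flow of marginals of the law of $Y$ reweighted by $e^{-\int\varphi}/\Phi(0,Y_0)$.

On bounded subsets of $\mathcal X$, the integral $\int_0^T\|\varphi\|_\infty$ is bounded. Hence $C^{-1}\le\Phi\le1$ and $\mathcal M\rho\le Cm^0$. Together with local Hölder estimates, this shows that $\mathcal M$ is compact. It is continuous because the weight depends continuously on $\varphi\in L^1_tL^\infty_x$.

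Suppose that $\rho=\lambda\mathcal M\rho$ with $0\le\lambda\le1$. Then $m=\mathcal M\rho$ and $u=u^0-2\epsilon\log\Phi$ satisfy (2) with the coupling $f_\lambda(m)=f(\lambda m)$. On $[\tau,T]$, the linear estimates bound $\Phi_x$ and $\Gamma_x$, and hence $m_x$. Differentiating the equation for $\Phi$ then bounds $\Phi_{xx}$. Local Schauder estimates give the remaining regularity, so $(u,m)$ is a solution in our sense.

**A priori bound.** Put $v=-2\epsilon\log\Phi(0)\ge0$. By Jensen's inequality,
$$
v\le\int_0^TP_{0,t}f_\lambda(m_t)\,dt. \tag{19}
$$
The reweighted law has nonnegative relative entropy, so
$$
\iint mf_\lambda(m)\le\int v\,dm_0\le\iint m^0f_\lambda(m)\le\frac12\iint mf_\lambda(m)+\iint m^0f(2m^0).
$$
The last integral is finite in both cases. Hence $\iint mf_\lambda(m)\le C$.

In case (i), this bounds $f_\lambda(m)$ in $L^2_{t,x}$. The transition kernel is bounded in the same space, so (19) gives $v\le C$.

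In case (ii), we have $f_\lambda(m)\le f(1)m+mf_\lambda(m)$, so (19) gives $\int v\,dx\le C$. Letting $t\downarrow0$ in Lemma 1 gives $v''\ge-C$ in the sense of distributions. Hence $v(x)\le\frac12\int_{x-1}^{x+1}v+C\le C'$.

In both cases $m\le Cm^0$, uniformly in $\lambda$. Schaefer's fixed-point theorem provides a solution for $\lambda=1$. ∎
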